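# A Coupling Proof of the Exploration Bound in Sequential Stochastic Shortest Path Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader repeatedly blocks arcs of a network with random costs, and an evader answers with a path of least expected cost. Borrero, Sauré and Trigo showed that every consistent interdiction policy must, with probability tending to one, observe certain sets of arcs a logarithmic number of times. Their proof adapts the change-of-measure argument of Lai and Robbins. We give a shorter proof, which runs the policy on two cost sequences that differ only when a coin lands tails. It uses no likelihood ratio, no divergence and no limit theorem. It allows dependent and discrete costs, and yields a finite-time inequality from which an almost-sure bound follows. A separate short argument covers policies that are consistent only within a parametric family, with the Kullback–Leibler constant.

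*Key words:* Network interdiction, Multi-armed bandits, Lower bounds, Coupling

## 1. Introduction

**Motivation and Objective.** An interdictor who does not know the costs in a network learns them only along the paths that the evader uses. To confirm that an action is optimal, she may have to keep diverting the evader to other paths, at a loss. Theorem 1 of Borrero, Sauré and Trigo (hereafter BST) quantifies this need and underlies their lower bound on regret. Our objective is an elementary proof of that theorem.

**Model.** We work in the setting of BST. In each period the leader blocks a limited number of arcs. The evader takes an available path of least mean cost, and the leader sees that path together with the realized costs of its arcs. A policy is consistent if, under every cost distribution, its regret grows more slowly than every positive power of time.

**Main contributions.** The first contribution is the proof. Suppose that changing the mean costs on a set $E$ of arcs can change the optimal action without changing the evader's responses. Toss a coin with heads probability $p$ in each period, and on tails overwrite the costs on $E$. A run that observes $E$ only $m$ times is unaffected with probability at least $p^m$. When it is unaffected, it is wrong in all but $m$ periods of the modified instance. For $m$ a small multiple of $\ln t$, consistency therefore forces such runs to be rare.

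The complete argument is Lemma 1 and Theorem 1 below, and it invokes no result of BST. Their proof assumes independent, absolutely continuous, parametrized costs, and ours needs none of these assumptions.

The second contribution is a supplement. BST define consistency over all distributions, but their proof uses it only within a parametric family and produces a constant in terms of divergences. Proposition 1 recovers this version too, by a shortened form of the classical argument. We also correct a misplaced factor in their constant.

**Organization of the manuscript.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs.

**Notation.** The network is a finite directed graph with arc set $A$, source $1$ and sink $n$. For $B\subseteq A$, the set $\mathcal P(B)$ consists of the source–sink paths that avoid $B$. A path is identified with its arcs, and $r(S,\boldsymbol c):=\sum_{a\in S}c_a$. We write $\mathbb P_F$ and $\mathbb E_F$ for probability and expectation when costs have distribution $F$.

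## 2. Literature Review

**Network Interdiction.** Shortest-path interdiction goes back to Fulkerson and Harding (1977), and Smith and Song (2020) survey the area. Borrero et al. (2016) introduced the sequential problem with unknown deterministic costs. The stochastic model, the sets $\mathcal U$ and $\mathcal E$ below, the exploration bound and the resulting linear program are due to BST.

**Multi-armed bandit.** Like earlier proofs, ours follows Lai and Robbins (1985) in comparing the true instance with one in which a neglected action is optimal. The earlier proofs make this comparison in one of two ways.

The first is an explicit change of measure, with the log-likelihood ratio controlled by a law of large numbers. See Burnetas and Katehakis (1996), Bubeck and Cesa-Bianchi (2012), Modaresi et al. (2020), and the alternative proof of Fan and Glynn (2021). BST take this route, using a likelihood process for each arc, a maximal form of the strong law and a union bound. In our proof, all of this is replaced by the probability that $m$ coins land heads.

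The second rests on the chain rule and the data-processing inequality for the Kullback–Leibler divergence (Kaufmann et al. 2016, Garivier et al. 2019). It is short and remains standard; see, e.g., Balsubramani (2026). However, it bounds the *expected* number of observations, which is weaker than the conclusion of BST. Applied to a run stopped after $\kappa\ln t$ observations, it bounds the limiting probability of under-exploration by $\kappa$ times a divergence, whereas the theorem asserts that this limit is zero.

Our ingredients have precedents. Hadiji and Stoltz (2020) build an alternative bandit by mixing an arm with a point mass, and then apply the inequality of Garivier et al. (2019). Devroye et al. (2016, Section 4.3) obtain lower bounds for mean estimation by coupling two samples of fixed size so that they coincide with geometric probability. The intuition that unlucky samples force logarithmic exploration is folklore; see Salomon et al. (2011, Section 5.1). We apply such a coupling to an adaptive run, paying only for the coins that the run can notice. We are not aware of an earlier proof of the in-probability bound along these lines.

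## 3. Model formulation

Let $\mathbb C:=\prod_{a\in A}[l_a,u_a]$ be the known, possibly unbounded, range of the costs. An *instance* is a distribution $F$ on $\mathbb C$ with finite mean. The cost vectors $\boldsymbol c^1,\boldsymbol c^2,\dots$ are i.i.d. with law $F$. The leader's actions form the set $\mathcal B:=\{B\subseteq A:|B|\le K\}$, and no action disconnects the source from the sink.

**The evader's response.** When the mean cost vector is $\nu$, the evader answers $B$ with a path
$$S(B,\nu)\in\arg\min\{r(S,\nu):S\in\mathcal P(B)\}.$$
Ties are broken by a fixed ordering of the paths. Remark 1 treats other rules.

**The interdictor's decision.** In period $s$ the leader chooses $B^s\in\mathcal B$, and then observes the response $S^s$ and the costs $(c^s_a:a\in S^s)$. An *admissible* policy $\pi$ selects $B^s$ as a measurable function of the earlier observations and, possibly, of an independent random seed. The full-information value
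$$v(\nu):=\max_{B\in\mathcal B}\ \min_{S\in\mathcal P(B)}r(S,\nu)$$
is continuous in $\nu$. For an instance $F$ with mean $\mu$, the regret is
$$\mathcal R^\pi(t,F):=\mathbb E_F\sum_{s=1}^t\big(v(\mu)-r(S^s,\mu)\big),$$
and each summand is nonnegative. As in BST, $\pi$ is *consistent* if $\mathcal R^\pi(t,F)=o(t^\alpha)$ for every instance $F$ and every $\alpha>0$.

## 4. Asymptotic Limit on Achievable Performance

Fix an instance $F$ with mean $\mu$, an optimal action $B^*$, and its response $S^*:=S(B^*,\mu)$. The mean vectors that the evader's responses cannot distinguish from $\mu$ form the set
$$\mathcal U:=\{\nu\in\mathbb C:S(B,\nu)=S(B,\mu)\text{ for all }B\in\mathcal B\}.$$
This set is convex. Indeed, it is cut out of $\mathbb C$ by the linear inequalities $r(S(B,\mu),\nu)\le r(S,\nu)$ for $B\in\mathcal B$ and $S\in\mathcal P(B)$, taken strict when $S$ precedes $S(B,\mu)$ in the ordering.

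### 4.1. A lower bound on exploration

For $E\subseteq A\setminus S^*$, call $\nu$ a *witness* for $E$ if
$$\nu\in\mathcal U,\qquad \nu_a=\mu_a\ \text{ for all }a\notin E,\qquad v(\nu)>v(\mu).$$
Let $\mathcal E$ be the class of sets that have a witness. Under the first two conditions, $B^*$ still earns $v(\mu)$ when the mean is $\nu$. The third thus says exactly that $B^*$ has ceased to be optimal, so $\mathcal E$ is the class studied by BST.

Say that period $s$ is a *visit* to $E$ if $S^s\cap E\ne\emptyset$, and let $\tau(E,t)$ count the visits among the first $t$ periods. Under a witness, every period that is not a visit incurs a loss.

**Lemma 1.** *Let $F'$ be an instance whose mean $\nu$ is a witness for $E$, and put $\Delta:=v(\nu)-v(\mu)>0$. Every admissible policy satisfies*
$$\mathcal R^\pi(t,F')\ge\Delta\,\mathbb E_{F'}[\,t-\tau(E,t)\,].$$

The coupling carries this inequality back to the true instance. Statement (2) below is Theorem 1 of BST, with the positivity of the constant made explicit.

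**Theorem 1.** *For each $E\in\mathcal E$ there are $p\in(0,1)$, $\Delta>0$ and an instance $\tilde F$ such that, for every admissible policy $\pi$, every $t\ge1$ and every real $m\in[0,t)$,*
$$\mathbb P_F\{\tau(E,t)\le m\}\le\frac{\mathcal R^\pi(t,\tilde F)}{\Delta\,(t-m)\,p^{m}}.\tag{1}$$
*In particular, with $\kappa_E:=1/(2\ln(1/p))\in(0,\infty)$, every consistent policy satisfies*
$$\lim_{t\to\infty}\mathbb P_F\left\{\frac{\tau(E,t)}{\ln t}\le\kappa_E\right\}=0.\tag{2}$$

**Example 1.** Take parallel arcs $a,a'$ from node 1 to node 2, and parallel arcs $b,b'$ from node 2 to node 3. Let $K=1$, $\mathbb C=[0,1]^4$ and
$$(\mu_a,\mu_{a'},\mu_b,\mu_{b'})=(0.1,\,0.5,\,0.1,\,0.3).$$
Blocking $a$ is optimal and earns $0.6$, but $b'$ is seen only by blocking $b$, which earns $0.4$. Overwrite the cost of $b'$ by $0.9$ whenever a fair coin lands tails. No response changes, and blocking $b$ now earns $0.7$. Thus (1) holds for $E=\{b'\}$ with $p=1/2$ and $\Delta=0.1$. ■

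**Remark 1 (Conventions).** BST ask that instances have support equal to $\mathbb C$. The instance constructed in the proof satisfies $\tilde F\ge pF$, so it inherits this property from $F$.

The tie-breaking rule serves only to produce a witness of the form $\nu=p\mu+(1-p)z$ with $z\in\mathbb C$. Under any other rule, a witness $\nu$ that is the mean of a distribution with support $\mathbb C$ already has this form. Indeed, $l_a<\nu_a<u_a$ whenever $l_a<u_a$, so $z:=(\nu-p\mu)/(1-p)$ lies in $\mathbb C$ for small $p$. ■

Theorem 1 also gives a pathwise bound and a bound on regret. Put $\Delta_B:=v(\mu)-r(S(B,\mu),\mu)$.

**Corollary 1.** *Let $\pi$ be consistent.*

*(i) For each $E\in\mathcal E$, $\ \liminf_{t\to\infty}\tau(E,t)/\ln t\ge\kappa_E$ almost surely under $\mathbb P_F$.*

*(ii) One has $\liminf_{t\to\infty}\mathcal R^\pi(t,F)/\ln t\ge\kappa$, where*
$$\kappa:=\min\Big\{\sum_{B\in\mathcal B}\Delta_Bx_B\ :\ x\ge0,\ \sum_{B:\,S(B,\mu)\cap E\neq\emptyset}x_B\ge\kappa_E\ \text{ for all }E\in\mathcal E\Big\}.$$

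Setting $y_a:=\sum_{B:\,a\in S(B,\mu)}x_B$ turns any feasible $x$ into a feasible point of the Lower Bound Problem of BST, with the same constants $\kappa_E$ and the same objective value. Part (ii) therefore implies their Corollary 1.

### 4.2. Restricted families of distributions

Theorem 1 does not depend on this subsection. Here we consider policies that are consistent only over a smaller class of instances. For some natural classes the coin argument still applies.

**Remark 2 (Independent costs).** Suppose that $F$ has independent components, and let $z$ be the witness used in the proof of Theorem 1. Toss a separate coin for each arc of $E$, and on tails replace its cost by an independent draw with mean $z_a$. Then $\tilde F$ also has independent components. Requiring all $|E|$ coins to land heads at each visit gives (1) with $p^{|E|}$ in place of $p$.

If $F$ is Bernoulli, Bernoulli draws keep $\tilde F$ Bernoulli. If $F$ has a density, first move $z$ slightly toward $\mu$, so that it is interior to $\mathbb C$. The draws can then be given densities, and $\tilde F$ has a density too. ■

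A general parametric family need not contain such mixtures. Moreover, the constant in Theorem 1 can be much smaller than the one that divergences provide. The next result addresses both points. Its proof combines two standard devices: the reward-stack representation of a bandit (Lattimore and Szepesvári 2020, Section 4.6) and the converse argument in Stein's lemma (Cover and Thomas 2006, Section 11.8). Stacking whole cost vectors removes the maximal strong law and the union bound used by BST.

**Proposition 1.** *Let $F'$ be an instance whose mean is a witness for $E$. Suppose that $(c_a:a\notin E)$ has the same law under $F$ and $F'$, and that the Kullback–Leibler divergence $D:=\mathrm{KL}(F\,\|\,F')$ is finite. If $\mathcal R^\pi(t,F')=o(t^\alpha)$ for all $\alpha>0$, then (2) holds for every $\kappa_E\in(0,1/D)$.*

Here $D>0$ because the means differ. In the parametric setting of BST, take for $F'$ the member of the family whose mean is the witness. Then $D=\sum_{a\in E}L_a$, where $L_a$ is the divergence between the two cost laws of arc $a$. The estimates in their proof support every constant below $1/(|E|\max_{a\in E}L_a)$. This number is at most $1/D$, so Proposition 1 covers all of them.

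**Remark 3 (The constant in BST).** The theorem of BST names no value for $\kappa_E$, but its proof ends with $|E|/\max_{a\in E}L_a$. The factor $|E|$ belongs in the denominator, as in their preceding displays, and the printed value can fail.

To see this, give Example 1 independent truncated exponential costs, so that $0<L_{b'}<\infty$. Add $k$ arcs that lie on no source–sink path, include them in $E$, and leave their means unchanged in the witness. The printed value becomes $(k+1)/L_{b'}$.

Now run UCB1 on the five original actions, with half the realized path cost as reward. For rewards in $[0,1]$, UCB1 has regret $O(\ln t)$ on every instance (Auer et al. 2002, Theorem 1), so this policy is consistent. Each visit to $E$ adds $0.2$ to its regret. Hence $\mathbb E_F\,\tau(E,t)\le C\ln t$ for $t\ge2$, with $C$ independent of $k$. Markov's inequality gives $\mathbb P_F\{\tau(E,t)\le2C\ln t\}\ge1/2$, which rules out the printed value for large $k$. ■

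## 5. Conclusions

The exploration bound of BST follows from two observations. Under a witness, each period that avoids $E$ loses a fixed amount. A run with $m$ visits to $E$ is reproduced exactly, under a suitable witness, with probability at least $p^m$. Divergences and the law of large numbers enter only to improve the constant or to confine the alternative to a prescribed family.

## References

Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002), 'Finite-time analysis of the multiarmed bandit problem', *Machine Learning* **47**, 235–256.

Balsubramani, A. (2026), 'Instance-dependent sequential limits as an exact information ledger', arXiv:2610.42133.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2016), 'Sequential shortest path interdiction with incomplete information', *Decision Analysis* **13**(1), 68–98.

Borrero, J. S., Sauré, D. and Trigo, N. (n.d.), 'Optimal sequential stochastic shortest path interdiction', manuscript. Cited as BST; numbering and formulas refer to this version.

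Bubeck, S. and Cesa-Bianchi, N. (2012), 'Regret analysis of stochastic and nonstochastic multi-armed bandit problems', *Foundations and Trends in Machine Learning* **5**(1), 1–122.

Burnetas, A. N. and Katehakis, M. N. (1996), 'Optimal adaptive policies for sequential allocation problems', *Advances in Applied Mathematics* **17**(2), 122–142.

Cover, T. M. and Thomas, J. A. (2006), *Elements of Information Theory*, 2nd edn, Wiley.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016), 'Sub-Gaussian mean estimators', *Annals of Statistics* **44**(6), 2695–2725. arXiv:1509.05845.

Fan, L. and Glynn, P. W. (2021), 'The fragility of optimized bandit algorithms', arXiv:2109.13595.

Fulkerson, D. and Harding, G. (1977), 'Maximizing the minimum source-sink path subject to a budget constraint', *Mathematical Programming* **13**(1), 116–118.

Garivier, A., Ménard, P. and Stoltz, G. (2019), 'Explore first, exploit next: The true shape of regret in bandit problems', *Mathematics of Operations Research* **44**(2), 377–399.

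Hadiji, H. and Stoltz, G. (2020), 'Adaptation to the range in K-armed bandits', arXiv:2006.03378.

Kaufmann, E., Cappé, O. and Garivier, A. (2016), 'On the complexity of best-arm identification in multi-armed bandit models', *Journal of Machine Learning Research* **17**(1), 1–42.

Lai, T. L. and Robbins, H. (1985), 'Asymptotically efficient adaptive allocation rules', *Advances in Applied Mathematics* **6**(1), 4–22.

Lattimore, T. and Szepesvári, C. (2020), *Bandit Algorithms*, Cambridge University Press.

Modaresi, S., Sauré, D. and Vielma, J. P. (2020), 'Learning in combinatorial optimization: What and how to explore', *Operations Research* **68**(5), 1585–1604.

Salomon, A., Audibert, J.-Y. and El Alaoui, I. (2011), 'Regret lower bounds and extended upper confidence bounds policies in stochastic multi-armed bandit problem', arXiv:1112.3827.

Smith, J. C. and Song, Y. (2020), 'A survey of network interdiction models and algorithms', *European Journal of Operational Research* **283**(3), 797–811.

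## Appendix A: Proofs of main results

**Proof of Lemma 1.** Since $\nu\in\mathcal U$, the response in period $s$ is $S^s=S(B^s,\mu)$. If it avoids $E$, then $r(S^s,\nu)=r(S^s,\mu)\le v(\mu)=v(\nu)-\Delta$. Each of these $t-\tau(E,t)$ periods adds at least $\Delta$ to the regret, and the others add a nonnegative amount. ■

**Proof of Theorem 1.** *The alternative.* Take a witness $z$ for $E$. Since $\mathcal U$ is convex and $v$ is continuous, $\nu:=p\mu+(1-p)z$ is also a witness for small enough $p\in(0,1)$. Fix such a $p$ and let $\Delta:=v(\nu)-v(\mu)$.

Draw $\boldsymbol c^1,\boldsymbol c^2,\dots$ i.i.d. from $F$. In each period, toss an independent coin with heads probability $p$. On heads, set $\tilde{\boldsymbol c}^s:=\boldsymbol c^s$. On tails, obtain $\tilde{\boldsymbol c}^s$ from $\boldsymbol c^s$ by replacing $c^s_a$ with $z_a$ for every $a\in E$. The vectors $\tilde{\boldsymbol c}^s$ are i.i.d., lie in $\mathbb C$ and have mean $\nu$. Let $\tilde F$ be their law.

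*The coupling.* Run $\pi$ on instance $F$ with costs $(\boldsymbol c^s)$ and on instance $\tilde F$ with costs $(\tilde{\boldsymbol c}^s)$, using the same seed. Let $\tau$ and $\tilde\tau$ count the visits to $E$ of the two runs up to period $t$. Let $H$ be the event that the coin lands heads at all $\tau$ visits of the first run. That run is independent of the coins, so
$$\mathbb P\{H\mid\text{first run}\}=p^{\tau}.$$

On $H$ the two runs coincide up to period $t$, by induction on the period. Equal histories give the same action. The same action gives the same path, because $\nu\in\mathcal U$. The costs observed on that path agree, because either it avoids $E$ or the coin landed heads. Thus $\tilde\tau=\tau$ on $H$, and Lemma 1 gives
$$\frac{\mathcal R^\pi(t,\tilde F)}{\Delta}\ \ge\ \mathbb E[t-\tilde\tau]\ \ge\ \mathbb E[(t-\tau)\mathbf 1_H]\ =\ \mathbb E[(t-\tau)p^{\tau}]\ \ge\ (t-m)\,p^m\,\mathbb P\{\tau\le m\}.$$
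This is (1).

For $m=\kappa_E\ln t$ one has $p^m=t^{-1/2}$. A consistent policy has $\mathcal R^\pi(t,\tilde F)=o(t^{1/4})$, so the right side of (1) is $o(t^{-1/4})$. This proves (2). ■

**Proof of Corollary 1.** (i) The bound $o(t^{-1/4})$ is summable along $t=2^j$. By the Borel–Cantelli lemma, almost surely $\tau(E,2^j)>\kappa_E\ln 2^j$ for all large $j$. For such $j$ and $2^j\le t<2^{j+1}$, monotonicity gives $\tau(E,t)/\ln t\ge\kappa_E\,j/(j+1)$.

(ii) Fix $\epsilon\in(0,1)$. By (2) and the finiteness of $\mathcal E$, for all large $t$ we have $\mathbb E_F\,\tau(E,t)\ge(1-\epsilon)\kappa_E\ln t$ for every $E\in\mathcal E$. Hence the vector
$$x_B:=\frac{\mathbb E_F\,|\{s\le t:B^s=B\}|}{(1-\epsilon)\ln t},\qquad B\in\mathcal B,$$
is feasible. Its objective value is $\mathcal R^\pi(t,F)/((1-\epsilon)\ln t)$, which is therefore at least $\kappa$. Let $t\to\infty$ and then $\epsilon\downarrow0$. ■

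**Proof of Proposition 1.** Fix $\beta\in(\kappa_ED,1)$, put $m:=\lfloor\kappa_E\ln t\rfloor$, and take $t$ large enough that $1\le m<t$.

For $Q\in\{F,F'\}$, generate the feedback from two independent i.i.d. stacks. The first holds cost vectors $X^1,X^2,\dots$ with law $Q$. The second holds draws from the common law of $(c_a:a\notin E)$. A visit to $E$ reads its costs from the next unused entry of the first stack, and any other period reads from the next unused entry of the second. The entry read is independent of the past, so the feedback has the correct law.

The evader's responses are the same under $F$ and $F'$, and whether an $(m+1)$-th visit occurs by period $t$ is decided before $X^{m+1}$ is read. Averaging over the second stack and the seed therefore gives a single measurable function $\phi:\mathbb C^m\to[0,1]$ with
$$\mathbb P_Q\{\tau(E,t)\le m\}=\int\phi\,dQ^{\otimes m},\qquad Q\in\{F,F'\}.$$

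Let $f$ and $f'$ be the densities of $F$ and $F'$ with respect to $F+F'$, and put $\Lambda:=\sum_{k\le m}\ln\big(f(X^k)/f'(X^k)\big)$. Split the integral for $Q=F$ according to whether $\Lambda\le\beta\ln t$. Then use Lemma 1 and $\ln t\ge m/\kappa_E$ to obtain
$$\begin{aligned}
\mathbb P_F\{\tau(E,t)\le m\}&\le t^\beta\,\mathbb P_{F'}\{\tau(E,t)\le m\}+F^{\otimes m}\{\Lambda>\beta\ln t\}\\
&\le\frac{t^\beta\,\mathcal R^\pi(t,F')}{\Delta\,(t-m)}+F^{\otimes m}\Big\{\frac{\Lambda}{m}>\frac{\beta}{\kappa_E}\Big\}.
\end{aligned}$$
The first term tends to zero because $\beta<1$. Under $F^{\otimes m}$, the summands of $\Lambda$ are i.i.d. with finite mean $D<\beta/\kappa_E$. Since $m\to\infty$, the second term tends to zero by the weak law of large numbers. ■
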